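# The Sharp Order-Independent Margin in Robust Strictly Positive Real Synthesis for Polynomial Segments

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $a(s)$ and $b(s)$ be real Hurwitz polynomials of order $n$, scaled to equal $1$ at a point $s_0>0$. Suppose their segment stays Hurwitz when its parameter is allowed to leave $[-1,1]$ and fill the complex ellipse with semi-axes $1$ and $B$. Every Hurwitz segment has this property for some $B>0$. We construct a real polynomial $c(s)$ of order $n$ with $c(s_0)=1$ such that $\operatorname{Re}[c(j\omega)/p(j\omega)]>B/(1+B)$ for every member $p$ of the segment and every frequency. The bound does not depend on $n$. For every $B>0$ and $n\ge2$ it is best possible in the worst case, even among filters of arbitrary order. A frequency-weighted version and a multi-parameter version are also proved. In contrast, the peak gain of $c/a$ may have to grow exponentially with $n$.

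**Keywords** Robust Stability, Strict Positive Realness, Robust Synthesis, Polynomial Segment, SPR Margin

## 1 Introduction

Strictly positive real (SPR) transfer functions appear in absolute stability, passivity theory and adaptive identification. When the denominator is uncertain, one numerator has to serve a whole family [4]. Convergence theorems often ask for more than positivity: they require the real part of a normalized transfer function to exceed a given level [6]. This leads to the following quantitative problem.

*Given a Hurwitz segment of order $n$, how far from zero can one normalized numerator of order $n$ keep the real part? Does the answer deteriorate with $n$, and would a filter of higher order do better?*

The existence question for segments is settled. Yu and Wang [9] showed that two Hurwitz polynomials of order $n$ have a common SPR numerator of order $n$ exactly when the segment between them is Hurwitz; see also [10]. Xiong et al. [7] recently gave a new, formally verified proof. These arguments end with a separation or a sufficiently small perturbation, and give no estimate of the real part. For larger families, Anderson et al. [1] constructed rational filters of unrestricted order, and Bianchini, Tesi and Vicino [2] obtained rational filters of order less than $2n$ for ellipsoids. For monic interval families, Xu et al. [8] proved that a numerator of order $n$ is guaranteed to exist precisely for $n\le9$.

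This paper solves the quantitative problem in the worst case. If the stability reserve of the segment is measured by the width $B$ of an ellipse, the best guaranteed margin is exactly $B/(1+B)$, in every order $n\ge2$. A numerator of order $n$ achieves it, and filters of higher order cannot guarantee more. The existence theorem of [9] is a consequence and is not used in the proof. To the author's knowledge, no order-independent margin was previously available for numerators of order $n$.

## 2 Main Results

Let $P^n$ denote the complex polynomials of order at most $n$, and $H^n\subset P^n$ those of order exactly $n$ with all zeros in $\operatorname{Re}s<0$. Real members of $H^n$ are taken to be positive for $s\ge0$. Frequencies range over $\mathbb R\cup\{\infty\}$, a quotient being evaluated at $\infty$ by its limit. We write $[a,b]$ for the set of convex combinations of $a$ and $b$. A point $s_0>0$ is fixed throughout.

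**Definition 1** For real $c,p$ of order $n$, the quotient $c/p$ is SPR if $p\in H^n$ and $\operatorname{Re}[c(j\omega)/p(j\omega)]>0$ for all $\omega$.

**Definition 2** Let $Z$ be a real rational function with no pole in $\operatorname{Re}s\ge0$ or at infinity, and let $Z(s_0)>0$. Its *margin* is
$$\mu(Z)=\min_\omega\frac{\operatorname{Re}Z(j\omega)}{Z(s_0)}.$$

Since $Z(s_0)$ is a Poisson average of $\operatorname{Re}Z(j\omega)$, the margin is the ratio of the minimum of the real part to its mean. It is at most $1$ and is unchanged by positive scaling. Rescaling $a$ and $b$ replaces each member of $[a,b]$ by a positive multiple, so there is no loss in assuming $a(s_0)=b(s_0)=1$.

**Definition 3** Let $a,b\in H^n$ be real with $a(s_0)=b(s_0)=1$, and let $B>0$. Put $E_B=\{x+jBy:\ x^2+y^2\le1\}$. The segment $[a,b]$ is *$B$-stable* if
$$\frac{a+b}2+\zeta\,\frac{b-a}2\in H^n\qquad\text{for all }\zeta\in E_B .$$

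The set $H^n$ is open in $P^n$ and a segment is compact. This gives the following property.

**Property 1** For $a,b$ as in Definition 3, $[a,b]\subset H^n$ if and only if $[a,b]$ is $B$-stable for some $B>0$.

The main result is as follows.

**Theorem 1** Let $B>0$.

(i) If $[a,b]$ is a $B$-stable segment of order $n\ge1$, there is a real $c\in H^n$ with $c(s_0)=1$ such that
$$\mu(c/p)>\frac{B}{1+B}\qquad\text{for all }p\in[a,b].$$

(ii) For every $n\ge2$ and $\eta>0$ there is a $B$-stable segment $[a,b]$ of order $n$ with the following property. If $F$ is a real rational function of any order, $F(s_0)>0$, and $F/a$ has no pole in $\operatorname{Re}s\ge0$ or at infinity, then
$$\min\{\mu(F/a),\mu(F/b)\}<\frac{B}{1+B}+\eta .$$

By Property 1, part (i) contains the sufficiency half of the theorem of [9]. The number $B$ can be estimated from the Nyquist plot of $b/a$.

**Corollary 1** Let $a,b\in H^n$ be real with $a(s_0)=b(s_0)=1$. Suppose that at all frequencies
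$$|\arg(b/a)|\le\pi-\alpha,\qquad 1/K\le|b/a|\le K,\tag{1}$$
where $0<\alpha\le\pi/2$. Then Theorem 1(i) applies for every positive $B<\sin\alpha/(K^{1/2}+K^{-1/2})$.

The next result allows frequency-dependent specifications. Its benchmark is the generally irrational numerator $\sqrt{ab}=a\sqrt{b/a}$, where the principal square root is used. This is the phase-averaging choice underlying [1].

**Theorem 2** Let $a,b$ be real with $[a,b]\subset H^n$, and let $e\in P^n$ be real with
$$|e/a|<\operatorname{Re}\sqrt{b/a}\quad\text{at all frequencies}.\tag{2}$$
Then there is a real $c\in H^n$ with $c(s_0)=\sqrt{a(s_0)b(s_0)}$ such that, at all frequencies,
$$\operatorname{Re}(c/p)>|e/p|\quad\text{for all }p\in[a,b],\tag{3}$$
$$\cos\arg(c/a)\,\cos\arg(c/b)>|e|^2/|ab|.\tag{4}$$
Conversely, if a numerator of any order satisfies (4) with both cosines positive, then (2) holds.

Condition (2) says precisely that $\sqrt{ab}$ satisfies (3) at $p=a$ and $p=b$. So every specification of this form that $\sqrt{ab}$ meets is also met by a polynomial of order $n$ with the same value at $s_0$.

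Theorem 1(i) extends to any number of parameters with the same constant. Below, $|\cdot|$ also denotes the Euclidean norm.

**Theorem 3** Let $p_0,\dots,p_m\in P^n$ be real, with $p_0(s_0)=1$ and $p_i(s_0)=0$ for $i\ge1$. Suppose that $B>0$ and
$$p_0+\sum_{i=1}^m(x_i+jBy_i)p_i\in H^n\quad\text{for all }x,y\in\mathbb R^m\text{ with }|x|^2+|y|^2\le1 .$$
Then there is a real $c\in H^n$ with $c(s_0)=1$ such that $\mu\big(c/(p_0+\sum q_ip_i)\big)>B/(1+B)$ for all $q\in\mathbb R^m$ with $|q|\le1$.

Finally, the mean in Definition 2 cannot be replaced by the peak gain.

**Theorem 4** There are absolute constants $\alpha,K,C,\gamma>0$ with the following property. For each $n=8N+1$, $N\ge2$, there are $a,b$ satisfying the hypotheses of Corollary 1 such that every real $c$ of order $n$ making $c/a$ and $c/b$ SPR obeys
$$\max_\omega|c/a|\ \ge\ Ce^{\gamma n}\min_\omega\operatorname{Re}(c/a).$$

All the positive statements come from one construction, which we carry out on the unit disc. The map
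$$p\mapsto(1+z)^n\,p\Big(s_0\frac{1-z}{1+z}\Big)\tag{5}$$
is a bijection of $P^n$ that preserves quotients and real coefficients. It sends $H^n$ onto the members of $P^n$ with no zero in $|z|\le1$. The frequencies become the points of the unit circle, and $p(s_0)$ becomes the value at $z=0$.

For complex numbers put $\langle u,v\rangle=\operatorname{Re}(u\bar v)$. Call a system $(p_0;p_1,\dots,p_m)$ in $P^n$ *admissible* if $p_q=p_0+\sum q_ip_i$ has no zero in $|z|\le1$ for all real $q$ with $|q|\le1$. Call it *thick* if $p_1,\dots,p_m$ include the two constants $\varepsilon$ and $j\varepsilon$ for some $\varepsilon>0$. With sums taken over $i\ge1$, define
$$P=p_0^2-\sum p_i^2 .$$
At each point of the unit circle also define
$$\tau=|p_0|^2-\sum|p_i|^2,\qquad Q(u)=\langle u,p_0\rangle^2-\sum\langle u,p_i\rangle^2=\tfrac12\big(\operatorname{Re}(\bar u^2P)+\tau|u|^2\big).$$

**Lemma 1** For an admissible system, $P/p_0^2$ takes no value in $(-\infty,0]$ on $|z|\le1$. If the system is also thick, then $|\tau|<|P|$ on the unit circle.

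**Proof** At a given point write $(p_i/p_0)_{i\ge1}=u+jv$ with $u,v\in\mathbb R^m$. If $P/p_0^2\le0$, then $u\cdot v=0$ and $|u|\ge1$. The vector $q=-u/|u|^2$ then has $|q|\le1$ and makes $p_q$ vanish, a contradiction.

At a point of the circle, the set $\{p_q:|q|\le1\}$ is compact and convex and omits $0$. Hence some complex $u$ has $\langle u,p_q\rangle>0$ for all $|q|\le1$, and so $Q(u)>0$. For a thick system, $Q(jp_0)\le-\varepsilon^2|p_0|^2<0$. The extreme values of $Q$ on $|u|=1$ are $(\tau\pm|P|)/2$, so $|\tau|<|P|$. ∎

By Lemma 1, the function $G=p_0\sqrt{P/p_0^2}$ is analytic and nonzero near the closed disc, and $\operatorname{Re}(G/p_0)>0$. For a thick system, write $\tau=|P|\cos2\vartheta$ on the circle, with $0<\vartheta<\pi/2$. Then, for real $X,Y$,
$$Q\big(G(X+jY)\big)=|P|^2\,(X^2\cos^2\vartheta-Y^2\sin^2\vartheta).\tag{6}$$

**Lemma 2** Consider a thick admissible system. If $c\in P^n$ is not the zero polynomial and $Q(c)\ge0$ on the unit circle, then $\operatorname{Re}(c/p_0)$ vanishes nowhere in $|z|\le1$.

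**Proof** Put $Z=c/p_0$. On the circle, $\langle c,p_0\rangle^2\ge\varepsilon^2|c|^2$, so $|\operatorname{Re}Z|\ge\eta|Z|$ for some $\eta>0$. Thus on the circle $Z^2$ avoids an open sector $S$ with vertex $0$ that contains the negative real axis. The sector is connected and unbounded, so the boundary curve of $Z^2$ has winding number zero about each of its points. Hence $Z^2$ omits $S$ throughout the disc.

Suppose $Z$ vanished at a point of the closed disc. Then $Z^2$ would have a zero of order at least two there. At nearby interior points it would take values in every open sector with vertex $0$, including $S$. So $Z$ has no zero, and since $Z^2$ is never negative, $Z$ is never purely imaginary. ∎

For $p\in P^n$ let $p^*(z)=z^n\overline{p(1/\bar z)}$, and let $P^*(z)=z^{2n}\overline{P(1/\bar z)}$. Define
$$T=p_0p_0^*-\sum p_ip_i^*,\qquad \Delta=PP^*-T^2 .$$
Let $V$ be the real vector space of pairs $(c,t)\in P^n\times P^{2n}$ such that $z^{-n}t$ is real on the unit circle and
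$$\frac{Gt-Pc^*-Tc}{\Delta}\quad\text{is analytic in }|z|<1.\tag{7}$$
At each point of the circle, attach to $(c,t)$ the real coordinates $X,Y,W$ given by
$$c=G(X+jY),\qquad W=\frac{z^{-n}t}{|P|\sin2\vartheta}.$$

**Lemma 3** For a thick admissible system and $(c,t)\in V$, the quantity
$$\Lambda(c,t)=\frac{X^2}{\sin^2\vartheta}-\frac{Y^2}{\cos^2\vartheta}-W^2\tag{8}$$
is constant on the unit circle. At each point of the circle, $(c,t)\mapsto(X,Y,W)$ is an isomorphism from $V$ onto $\mathbb R^3$. In particular, $\Lambda$ is a quadratic form of signature $(+,-,-)$ on $V$.

**Proof** On the circle, $\Delta=z^{2n}|P|^2\sin^22\vartheta$. So $\Delta$ has no zero on the circle and exactly $2n$ zeros inside it. Condition (7) therefore consists of $4n$ real linear equations in $(2n+2)+(2n+1)$ real unknowns, and $\dim V\ge3$.

Put $M=P^*c^2+2Tcc^*+P(c^*)^2$. On the circle, $M=4z^{2n}Q(c)$. Expanding gives
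$$P\,(M-t^2)=(Pc^*+Tc)^2-(Gt)^2+\Delta c^2 .$$
By (7), and because $P$ has no zero in the closed disc, $(M-t^2)/\Delta$ is analytic there. By (6), its boundary values are given by (8). They are real, so the function is constant.

Suppose $X=Y=W=0$ at one point of the circle. Then $\Lambda=0$, so $Q(c)\ge0$ on the whole circle. As $c$ has a zero, Lemma 2 forces $c\equiv0$. Then (8) gives $t\equiv0$. The map to $\mathbb R^3$ is thus injective, and it is onto because $\dim V\ge3$. ∎

The next lemma is the key step. It controls the value of the numerator at the origin and bounds it from below on the circle.

**Lemma 4** For every admissible system there is $c\in P^n$ with $c(0)=G(0)$ such that, at each point of the unit circle,
$$\langle c,p_0\rangle>\Big(\sum\langle c,p_i\rangle^2\Big)^{1/2},\tag{9}$$
$$\langle c,v\rangle^2>\sum\langle jv,p_i\rangle^2-\langle jv,p_0\rangle^2\quad\text{for every complex }v\ne0.\tag{10}$$

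**Proof** Append the constants $\varepsilon$ and $j\varepsilon$ to the system. By compactness it stays admissible for small $\varepsilon>0$. This leaves $P$ and $G$ unchanged and lowers $Q(u)$ by $\varepsilon^2|u|^2$. In this proof, $Q$, $V$ and $\Lambda$ refer to the thick system, while the sums in (9) and (10) refer to the original one.

Write $\Lambda(\cdot,\cdot)$ for the symmetric bilinear form associated with $\Lambda$, extended complex-bilinearly to $V\otimes\mathbb C$. It is nondegenerate. So for each $|z|\le1$ there is a unique $w_z\in V\otimes\mathbb C$ with
$$\Lambda\big(w_z,(c,t)\big)=c(z)/G(z)\qquad\text{for all }(c,t)\in V,$$
and $w_z$ depends analytically on $z$.

On the circle, (8) shows that $w_z$ has coordinates $(\sin^2\vartheta,\,-j\cos^2\vartheta,\,0)$. Hence $\Lambda(w_z,w_z)=\sin^2\vartheta+\cos^2\vartheta=1$ there. By analyticity the same holds at $z=0$. Writing $w_0=w'+jw''$ with $w',w''\in V$, we get
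$$\Lambda(w',w')-\Lambda(w'',w'')=1,\qquad\Lambda(w',w'')=0.\tag{11}$$

Let $(c,t)\in V$ be nonzero with $\Lambda(c,t)\ge0$. By Lemma 3, $X$ vanishes nowhere on the circle, so its mean value is nonzero. That mean value is
$$\operatorname{Re}[c(0)/G(0)]=\Lambda\big(w',(c,t)\big).$$
Hence $\Lambda$ is negative definite on the $\Lambda$-orthogonal complement of $w'$. Given the signature of $\Lambda$, it follows that $\kappa=\Lambda(w',w')>0$. By (11), $w''$ lies in that complement, and therefore $\kappa=1+\Lambda(w'',w'')\le1$.

Now take $(c,t)=w'/\kappa$. By (11), $c(0)/G(0)=1$, and $\Lambda(c,t)=1/\kappa\ge1$. Thus, on the whole circle,
$$\frac{X^2}{\sin^2\vartheta}-\frac{Y^2}{\cos^2\vartheta}\ge1 .\tag{12}$$
In particular $Q(c)>0$. By Lemma 2, $\operatorname{Re}(c/p_0)$ has constant sign in the closed disc. It is positive at $0$ because $c(0)=G(0)$. This proves (9).

For (10), write $v=G(x+jy)$ with $x,y$ real. Then $\langle c,v\rangle=|P|(Xx+Yy)$, and (6) gives $-Q(jv)=|P|^2(x^2\sin^2\vartheta-y^2\cos^2\vartheta)$. We have the identity
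$$(Xx+Yy)^2-\Big(\frac{X^2}{\sin^2\vartheta}-\frac{Y^2}{\cos^2\vartheta}\Big)(x^2\sin^2\vartheta-y^2\cos^2\vartheta)=(Xy\cot\vartheta+Yx\tan\vartheta)^2 .$$
Together with (12), it gives $\langle c,v\rangle^2\ge-Q(jv)$ whenever $-Q(jv)\ge0$. Otherwise that inequality is trivial. Finally, $-Q(jv)$ exceeds the right side of (10) by $\varepsilon^2|v|^2>0$. ∎

**Proof of Theorem 3 and Theorem 1(i)** Pass to the disc by (5). The system
$$(p_0;\ p_1,\dots,p_m,\ jBp_1,\dots,jBp_m)$$
is admissible and has $G(0)=1$. Let $\tilde c$ be the polynomial given by Lemma 4.

Fix a point of the circle and a real $q$ with $|q|\le1$. Put $u=\sum q_ip_i$ and $v=p_0+u$. Since $\langle jv,v\rangle=0$, the Cauchy–Schwarz inequality gives
$$\langle jv,p_0\rangle^2=\langle jv,u\rangle^2\le\sum\langle jv,p_i\rangle^2 .$$
Also $\langle jv,jBp_i\rangle=B\langle v,p_i\rangle$. Hence (10) yields
$$\langle\tilde c,v\rangle^2>B^2\sum\langle v,p_i\rangle^2\ge B^2\langle u,v\rangle^2 .$$
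By (9), $\langle\tilde c,v\rangle>0$, so $\langle\tilde c,v\rangle>B\langle u,v\rangle$. Therefore
$$\langle\tilde c+Bp_0,\,v\rangle>B\langle u+p_0,v\rangle=B|v|^2 .$$
The polynomial $c=(\tilde c+Bp_0)/(1+B)$ thus satisfies $c(0)=1$ and $\operatorname{Re}(c/p_q)>B/(1+B)$ on the circle.

Since $p_q$ is real, the polynomial obtained by conjugating the coefficients of $c$ has the same two properties. So does the average of the two, which is real. Its quotient by $p_0$ has positive real part in the closed disc, so it corresponds to a member of $H^n$. This proves Theorem 3.

Theorem 1(i) is the case $m=1$, $p_0=(a+b)/2$, $p_1=(b-a)/2$. ∎

**Proof of Theorem 1(ii)** Rescale the frequency so that $s_0=1$. Put $a_0=1+Bs$, $b_0=s(s+B)$ and
$$q_\zeta=\frac{a_0+b_0}2+\zeta\,\frac{b_0-a_0}2=\frac{(1+\zeta)s^2+2Bs+1-\zeta}{2}.$$
If $q_\zeta(j\omega)=0$, then $\zeta=(1-\omega^2+2jB\omega)/(1+\omega^2)$, which lies on the boundary of $E_B$. Since $q_0\in H^2$, continuity gives $q_\zeta\in H^2$ for $\zeta$ in the interior of $E_B$. Passing to limits, $q_\zeta$ has no zero in $\operatorname{Re}s>0$ for any $\zeta\in E_B$.

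For $0<\nu<1$, the map $\phi(s)=(s+\nu)/(1+\nu s)$ fixes $1$. It sends the closed right half-plane, including $\infty$, into the open one. Let $a$ and $b$ be the polynomials
$$(s+1)^{n-2}(1+\nu s)^2a_0(\phi(s)),\qquad(s+1)^{n-2}(1+\nu s)^2b_0(\phi(s)),$$
each divided by their common value at $1$. Then $[a,b]$ is $B$-stable of order $n$.

Let $F$ be as in the statement, with $F(1)=1$. We may assume $\mu=\min\{\mu(F/a),\mu(F/b)\}>0$. Put $U=F/\sqrt{ab}$, and write $b/a=re^{j\theta}$ on the imaginary axis, with $|\theta|<\pi$. The two margin conditions read
$$\operatorname{Re}(Ue^{j\theta/2})\ge\mu r^{-1/2},\qquad\operatorname{Re}(Ue^{-j\theta/2})\ge\mu r^{1/2}.\tag{13}$$
Adding them gives $\operatorname{Re}U\ge\mu\Phi_\nu$, where
$$\Phi_\nu=\frac{r^{1/2}+r^{-1/2}}{2\cos(\theta/2)}.$$
With $d\sigma=d\omega/[\pi(1+\omega^2)]$, the Poisson formula yields $1=U(1)\ge\mu\int\Phi_\nu\,d\sigma$.

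As $\nu\to0$, $\Phi_\nu$ converges for real $\omega\ne0$ to the function $\Phi_0$ formed from $b_0/a_0$. To integrate $\Phi_0$, take $F_0=(s+B)(1+Bs)/(1+B)$. Then
$$\frac{F_0}{a_0}=\frac{s+B}{1+B},\qquad\frac{F_0}{b_0}=\frac{s^{-1}+B}{1+B},$$
and both have real part $B/(1+B)$ on the imaginary axis. So both relations in (13) are equalities for
$$U_0=\frac{F_0}{\sqrt{a_0b_0}}=\frac1{1+B}\sqrt{\frac{(s+B)(1+Bs)}{s}} .$$
Hence $\operatorname{Re}U_0=\frac B{1+B}\Phi_0$.

The function $U_0$ is $O(|s|^{-1/2})$ at $0$ and $O(|s|^{1/2})$ at $\infty$, so the Poisson formula applies to it. Since $U_0(1)=1$, we get $\int\Phi_0\,d\sigma=(1+B)/B$. By Fatou's lemma, $1/\int\Phi_\nu\,d\sigma<B/(1+B)+\eta$ for all small $\nu$. This bounds $\mu$ for every $F$. ∎

**Proof of Corollary 1** By (1), no member of $[a,b]$ vanishes at any frequency, so $[a,b]\subset H^n$. By continuity of the zeros, it suffices to show that $(b+a)/(b-a)\notin E_B$ at every frequency where $f=b/a=re^{j\theta}\ne1$.

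A direct computation shows that $(f+1)/(f-1)\in E_B$ is equivalent to
$$\sin^2\theta\le B^2\big[1-(r+r^{-1})\cos\theta+\cos^2\theta\big].$$
If $\cos\theta\ge0$, the bracket is at most $(1-\cos\theta)^2\le\sin^2\theta$. Since $B<1$, the inequality then forces $\theta=0$ and $r=1$, which is excluded. If $\cos\theta<0$, the left side is at least $\sin^2\alpha$ and the bracket is at most $(K^{1/2}+K^{-1/2})^2$. This contradicts the choice of $B$. ∎

**Proof of Theorem 2** On the disc, take the system with $p_0=(a+b)/2$, $p_1=(b-a)/2$, $p_2=e$ and $p_3=je$. Then
$$P=ab,\qquad Q(u)=\langle u,a\rangle\langle u,b\rangle-|e|^2|u|^2 .$$
Put $g=\sqrt{ab}$ and $\rho=|a|\operatorname{Re}\sqrt{b/a}$. On the circle, $\langle g,a\rangle=\rho|a|$ and $\langle g,b\rangle=\rho|b|$. So $\langle g,p_0\rangle>0$, and $Q(g)=|ab|(\rho^2-|e|^2)>0$ by (2). Hence no $p_q$ with $|q|\le1$ vanishes on the circle. By continuity from $p_0$, the system is admissible.

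Let $c$ be given by Lemma 4. Inequality (9) gives (4), with both cosines positive. For $v=p_0+\lambda p_1$ with $|\lambda|\le1$, the right side of (10) equals
$$(1-\lambda^2)\langle jv,p_1\rangle^2+|e|^2|v|^2 .$$
So $\langle c,v\rangle>|e||v|$, which is (3). Conditions (3) and (9) are convex in $c$ and invariant under conjugation of its coefficients. Thus $c$ can be made real by averaging, as before, and it then lies in $H^n$.

For the converse, let $\varphi_1,\varphi_2\in(-\pi/2,\pi/2)$ be the two arguments in (4). Their difference is $\theta=\arg(b/a)$. Therefore
$$|e|^2/|ab|<\cos\varphi_1\cos\varphi_2\le\cos^2(\theta/2)=\rho^2/|ab|,$$
which is (2). ∎

Theorem 4 needs one more lemma. Call a complex affine function $Z(f)$ *positive on a disc* if $\operatorname{Re}Z$ and $\operatorname{Re}(Z\bar f)$ are nonnegative on its boundary.

**Lemma 5** There is a compact set $\Omega\subset\mathbb C\setminus(-\infty,0]$, a union of four closed discs, with the following property. For each $N\ge2$ there are points $w_0,\dots,w_{4N}$, and discs $D_1,\dots,D_{4N}$ chosen from these four, with $w_{k-1}\ne w_k$ both on $\partial D_k$. Whenever affine functions $Z_k$ are positive on $D_k$, satisfy $|Z_k|\le1$ and $\operatorname{Re}Z_k\ge\delta>0$ on $\partial D_k$, and obey $Z_k(w_k)=Z_{k+1}(w_k)$, we have
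$$\delta\le560\,(70/71)^{N/2-1}.$$
Moreover, $w_0=(5+j)/2$, and $\Omega$ contains the disc $|f-5/2|\le1/2$.

**Proof** Let $x=(5+j)/2$ and $y=9+5j$. Let $A_1$ and $A_2$ be the discs with diameters $[x,\bar x]$ and $[y,\bar y]$. Their boundaries meet the real axis at $2,3$ and at $4,14$, respectively.

On any circle, $U=\operatorname{Re}Z$ and $U'=\operatorname{Re}(Z\bar f)$ are restrictions of real affine functions of $f$. Hence their sums over a pair of antipodal points do not depend on the pair. Also $U'=fU$ at real points. At nonreal points put
$$u=U/|\operatorname{Im}f|,\qquad v=U'/|\operatorname{Im}f|,\qquad m=u+v .$$
Positivity on $A_1$ and on $A_2$ gives, respectively,
$$v(x)+v(\bar x)\le3[u(x)+u(\bar x)],\qquad v(y)+v(\bar y)\ge4[u(y)+u(\bar y)].\tag{14}$$

The circle with centre $-1+25j/2$ and radius $25/2$ passes through $x$ and $y$ and touches the real axis at $-1$. If $Z$ is positive on this disc, then $U(-1)=U'(-1)=0$. So $U$ and $U'$ are multiples of $\operatorname{Im}f$ on its boundary, whence $u(x)=u(y)$ and $v(x)=v(y)$.

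This disc is a limit of discs in the open upper half-plane whose boundaries pass through $x$ and $y$. The four numbers $u(x),v(x),u(y),v(y)$ determine $Z$ linearly. By compactness, one of those discs, say $A_3$, therefore satisfies
$$|u(x)-u(y)|+|v(x)-v(y)|\le\tfrac1{210}[m(x)+m(y)]\tag{15}$$
for all $Z$ positive on it. The same holds for $\bar A_3,\bar x,\bar y$.

Let $\Omega=A_1\cup A_2\cup A_3\cup\bar A_3$. Let $w_0,w_1,\dots$ run periodically through $x,\bar x,\bar y,y$, and let $D_1,D_2,\dots$ run periodically through $A_1,\bar A_3,A_2,A_3$. Write $u_k,v_k,m_k$ for the values at $w_k$, and put $g_k=v_k-\frac72u_k$. For $k$ divisible by $4$, (14) gives
$$g_k+g_{k+1}\le-\tfrac18(m_k+m_{k+1}),\qquad g_{k+2}+g_{k+3}\ge\tfrac1{10}(m_{k+2}+m_{k+3}).$$
Put $\Sigma=m_k+\dots+m_{k+3}$. By (15), $m_{k+4}\le2m_{k+3}$, and
$$|g_{k+2}-g_{k+1}|+|g_{k+4}-g_{k+3}|\le\tfrac72\cdot\tfrac{3\Sigma}{210}=\tfrac{\Sigma}{20}.$$
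Combining these inequalities,
$$g_{k+4}-g_k\ge\Sigma/20\ge m_k/20\ge|g_k|/70.\tag{16}$$

Take $k=4\lfloor N/2\rfloor$. Since $m_k\ge2\delta$, (16) shows that $g_{k+4}\ge\delta/20$ or $g_k\le-\delta/20$. Iterate (16) forwards in the first case and backwards in the second. This gives
$$\max(|g_0|,|g_{4N}|)\ge(71/70)^{N/2-1}\,\delta/20 .$$
On the other hand, $|Z_k|\le1$ implies $|g_0|,|g_{4N}|\le7(1+|x|)\le28$. ∎

**Proof of Theorem 4** Fix $N$ and take the data of Lemma 5. Choose a Möbius map from the right half-plane onto the interior of $D_k$ that sends $\infty$ to $w_{k-1}$ and $0$ to $w_k$. It has the form
$$w_{k-1}+(w_k-w_{k-1})\,\psi_k(\sigma),\qquad\psi_k(\sigma)=\frac{\sigma_k}{\sigma+\sigma_k},\quad\operatorname{Re}\sigma_k>0 .$$
For small $\nu>0$ put
$$f(s)=\frac52+\frac{s-1}{2(s+1)}+\sum_{k=1}^{4N}\Big[(w_k-w_{k-1})\,\psi_k\Big(\frac{s-j}{\nu^k}\Big)+\text{conj.}\Big],$$
where "conj." is the preceding term with its coefficients conjugated.

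Consider $s$ in the closed right half-plane, and let $\nu\to0$.

- If $|s\pm j|\ge\nu^{1/2}$, then $f(s)$ is within $o(1)$ of $A_1$.
- If $\nu^{k+1/2}\le|s-j|\le\nu^{k-1/2}$, with the lower limit omitted for $k=4N$, the terms before the $k$-th add up to $w_{k-1}+o(1)$. The later and conjugate terms are $o(1)$. So $f(s)$ is within $o(1)$ of $D_k$.
- The neighbourhood of $-j$ is symmetric.

Thus, for small $\nu$, all these values lie in a fixed compact neighbourhood of $\Omega$ that misses $(-\infty,0]$.

Write $f=b/a$, where $a$ is the real denominator, of order $n=8N+1$. Then $a,b\in H^n$. After rescaling at $s_0$ they satisfy (1), with $\alpha$ and $K$ independent of $N$. Rescaling does not affect the conclusion, so we keep $f=b/a$.

Suppose that along a sequence $\nu\to0$ there are common SPR numerators $c$ with $\max|c/a|=1$ and $\min\operatorname{Re}(c/a)\ge\delta$. Expand
$$\frac ca=r+\frac{r_0}{s+1}+\sum_{k=1}^{4N}\Big[r_k\psi_k\Big(\frac{s-j}{\nu^k}\Big)+\text{conj.}\Big].$$
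These coefficients are bounded. Otherwise, divide by the largest modulus and pass to a convergent subsequence. Evaluating first at fixed $s\ne\pm j$, and then at $s=j+\nu^k\sigma$ for $k=1,2,\dots$, shows that all the limiting coefficients vanish, a contradiction.

So we may assume that the coefficients converge. At $s=j+\nu^k\sigma$, the quotient $c/a$ then tends to
$$r+\frac{r_0}{1+j}+\sum_{1\le i<k}r_i+r_k\psi_k(\sigma).$$
This is an affine function $Z_k$ of the limiting value of $f$. It is positive on $D_k$, because $\operatorname{Re}(c/a)>0$ and $\operatorname{Re}(c/b)>0$. The other hypotheses of Lemma 5 follow directly from this formula and the bounds on $c/a$. Hence $\delta\le560(70/71)^{N/2-1}$.

Consequently, for sufficiently small $\nu$, every common SPR numerator satisfies
$$\min_\omega\operatorname{Re}(c/a)\le1120\,(70/71)^{N/2-1}\max_\omega|c/a| .\qquad∎$$

**Remark 1** The proof of Theorem 1(i) is a design procedure.

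1. Thicken the system and find the $2n$ zeros of $\Delta$ in the disc.
2. Solve the linear equations (7) for the three-dimensional space $V$.
3. Compute $w'/\kappa$ from a $3\times3$ linear system. Its first component is $\tilde c$.
4. Take the real parts of the coefficients of $(\tilde c+Bp_0)/(1+B)$.

**Remark 2** Through (5), all four theorems hold in discrete time, with $z$ as the delay variable. The normalization at $s_0$ becomes the usual convention $a(0)=b(0)=c(0)=1$. The margin is then the largest $\delta$ for which $c/p-\delta$ is positive real, which is the type of condition studied in [6].

**Remark 3** Suppose $a(s_0)=b(s_0)=1$, the segment is Hurwitz, and $\operatorname{Re}\sqrt{b/a}$ and $\operatorname{Re}\sqrt{a/b}$ exceed $\delta>0$ at all frequencies. Choose $e$ by spectral factorization so that $|e|^2=\delta^2(|a|^2+|b|^2)/2$ on the imaginary axis. Theorem 2 then gives a numerator of order $n$ with margin greater than $\delta/\sqrt2$ on the whole segment. For the peak gain the situation is different. Under (1), the ratio in Theorem 4 is at most $K/\sin(\alpha/2)$ for $\sqrt{ab}$, so the exponential growth is caused by the restriction on the order.

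**Remark 4** The identity $M=t^2+\Lambda\Delta$ in Lemma 3 comes from choosing square roots at the zeros of a determinant. This idea is related to the low-rank sum-of-squares representations of matrix polynomials in [3, 5]. No result of those papers is used. The margin rests on the further estimate $\kappa\le1$ in Lemma 4.

## 3 Conclusions

A $B$-stable segment of order $n$ has a common numerator of order $n$ with margin greater than $B/(1+B)$. For $n\ge2$, no larger constant can be guaranteed, whatever the order of the filter. Since every Hurwitz segment is $B$-stable for some $B>0$, this is a sharp quantitative form of the segment theorem of Yu and Wang. The sharpness is a worst-case statement, and an individual segment may admit a larger margin. No comparable order-independent bound holds for the peak gain, and its exact growth rate is not determined here.
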